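\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\conv}{\operatorname{conv}}

\title{\textbf{Symmetric reduced form voting\\ with many types and alternatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider symmetric voting by $n$ agents with $r$ types over $m$ alternatives under an exchangeable prior. For $r=m=2$, Lang and Mishra describe the implementable interim allocations by $2(n+1)$ linear inequalities. We give a description for all $r$ and $m$, which is minimal when the prior has full support. It has exactly $(2^m-2)(n-1)+2m$ inequalities if $r=2$, and $\Theta\big(n^{(r-1)(r(m-1)-1)}\big)$ inequalities for fixed $r\ge3$ and $m\ge2$. If types are strict rankings of a fixed number $m\ge3$ of alternatives and the prior is neutral with full support, neutral rules need $\Theta\big(n^{(m-1)(m-2)}\big)$ inequalities. We list these for $m=3$. When $m$ is part of the input and the prior is uniform, neutral implementability is decidable in polynomial time for two agents. For three agents, it lies outside the polynomial hierarchy unless the hierarchy collapses.
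\end{abstract}

\section{Introduction}

A designer can often state her whole problem in terms of the outcome that each type of an agent expects. To optimize over these interim allocations, she must know which of them come from an ex-post rule. For the sale of a single object, this question was posed by \citet{MR84} and \citet{M84}, and answered by \citet{B91}.

\citet{LM24} answer it for symmetric voting with two alternatives and two types. With $n$ agents and an exchangeable prior, their main theorem describes the implementable interim allocations by $2(n+1)$ linear inequalities. The theorem does not cover a third alternative. Nor does it cover a third type, such as an indifferent voter.

We allow any number $r\ge2$ of types and any number $m\ge2$ of alternatives. Our inequalities are indexed by the scoring rules whose scores can be recovered from their ties. We call such scores \emph{rigid}. The index set does not depend on the prior, and under full support no inequality can be dropped.

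Our main result determines the size of this description. With two types, it has exactly $(2^m-2)(n-1)+2m$ inequalities, which we write in closed form. Setting $m=2$ gives the theorem of Lang and Mishra. For fixed $r\ge3$ and $m\ge2$, the number of inequalities is
\[
\Theta\big(n^{(r-1)(r(m-1)-1)}\big).
\]
So, under full support, a description of size linear in $n$ exists precisely when there are two types. Admitting indifference between two alternatives raises the order to $n^4$. Strict rankings of three alternatives raise it to $n^{55}$.

We then take types to be strict rankings and impose neutrality on the rule and on the prior. For fixed $m\ge3$ and full support, the order falls to $n^{(m-1)(m-2)}$. With three alternatives, the reduced forms again make up a polygon, and we identify all its edges by an arithmetic condition.

These results bear on the question of why voting admits an analogue of Border's theorem at all. \citet{GNR18} rule out a computationally useful analogue for public projects, unless the polynomial hierarchy collapses. Lang and Mishra avoid this obstacle through symmetry. We show that symmetry is not enough once the number of types can grow. The obstacle returns with two alternatives and independent uniform types. When the number of alternatives can grow, it returns even for symmetric and neutral rules with \emph{three} agents and the uniform prior over rankings, although the same problem with two agents is tractable.

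Section \ref{sec:model} sets up the model. Section \ref{sec:red} gives the description and its size. Section \ref{sec:neutral} treats neutral rules, and Section \ref{sec:comp} treats computation. Section \ref{sec:lit} discusses earlier work and the ideas we take from it. Proofs are collected in Appendix \ref{sec:app}.

\section{The model}\label{sec:model}

There are $n\ge2$ agents, a set $A$ of $m\ge2$ alternatives, and a set $T$ of $r\ge2$ types. A type may be a favorite alternative, a ranking, or a utility vector. The \emph{count vector} of a type profile records the number $k_t$ of agents of each type $t$. The set of count vectors is
\[
\K=\Big\{k\in\Z_{\ge0}^T:\ \sum_t k_t=n\Big\}.
\]

\textsc{Prior.} The prior is exchangeable, so it is determined by the probabilities $B(k)$ of the count vectors. It has \emph{full support} if $B(k)>0$ for all $k\in\K$. An agent has type $t$ with probability $\pi(t)=\frac1n\sum_k k_tB(k)$, which we assume is positive.

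\textsc{Voting rule.} A (symmetric) voting rule $q$ assigns a lottery $q(\cdot|k)$ over $A$ to every $k\in\K$. Let $Q(x|t)$ be the probability that $x$ is chosen, given that a particular agent has type $t$. Then
\begin{equation}\label{eq:Q}
n\pi(t)Q(x|t)=\sum_{k\in\K}k_t\,q(x|k)B(k)\qquad\forall\ t\in T,\ x\in A.
\end{equation}
We write $Q(S|t)=\sum_{x\in S}Q(x|t)$ for $S\subseteq A$, and $u^+=\max(u,0)$.

\section{Reduced form implementation}\label{sec:red}

An \emph{interim allocation} is a family $Q$ of lotteries $Q(\cdot|t)$ over $A$, one for each type. Interim allocations span an affine space of dimension
\[
D:=r(m-1).
\]
Whenever we count inequalities, we mean inequalities on this space, without auxiliary variables. Non-negativity constraints are included in the count.

\begin{defn}
An interim allocation $Q$ is \textbf{reduced form implementable} if \eqref{eq:Q} holds for some voting rule $q$.
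\end{defn}

Necessary conditions come from scoring. Let an agent of type $t$ give $w_x(t)$ points to alternative $x$. We call $W=(w_x)_{x\in A}$ a \emph{score matrix}, with columns $w_x\in\R^T$. At a count vector $k$, alternative $x$ has score $w_x\cdot k$. Let $\Top_W(k)$ be the set of alternatives with the highest score. The expected score of the chosen alternative cannot exceed the expected highest score. Hence, every implementable $Q$ satisfies
\begin{equation}\label{eq:W}
n\sum_{t\in T}\sum_{x\in A}\pi(t)w_x(t)Q(x|t)\ \le\ \sum_{k\in\K}B(k)\max_{x\in A}w_x\cdot k .
\end{equation}

Two score matrices are \emph{equivalent} if $w'_x=\lambda w_x+c$ for all $x$, for some $\lambda>0$ and $c\in\R^T$. Equivalent matrices give the same inequality. This still leaves a continuum of inequalities, and the next definition selects the ones that matter.

\begin{defn}
A score matrix $W$ is \textbf{rigid} if its columns are not all equal and every solution $W'$ of the tie equations
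\begin{equation}\label{eq:tie}
w'_x\cdot k=w'_y\cdot k\qquad\forall\ k\in\K,\ \forall\ x,y\in\Top_W(k)
\end{equation}
has the form $w'_x=\lambda w_x+c$ for some $\lambda\in\R$ and $c\in\R^T$. The number of equivalence classes of rigid matrices is denoted by $F(n,r,m)$.
\end{defn}

\begin{theorem}\label{th:char}
An interim allocation $Q$ is reduced form implementable if and only if \eqref{eq:W} holds for every rigid $W$. Every rigid matrix is equivalent to an integer matrix with entries of absolute value at most $(\sqrt2\,n)^{D-1}$.

If the prior has full support, the classes of rigid matrices correspond one-to-one to the facets of the polytope of implementable interim allocations. In that case, every linear description of the polytope has at least $F(n,r,m)$ inequalities.
\end{theorem}

Theorem \ref{th:char} follows from the face structure of Minkowski sums. The harder task is to find out how many matrices are rigid. This is our main result.

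\begin{theorem}\label{th:size}
For all $n,m\ge2$,
\[
F(n,2,m)=(2^m-2)(n-1)+2m.
\]
For fixed $r\ge3$ and $m\ge2$, as $n\to\infty$,
\[
F(n,r,m)=\Theta\big(n^{(r-1)(r(m-1)-1)}\big).
\]
\end{theorem}

To see where the exponent comes from, note that a rigid matrix is pinned down by $D-1$ ties, each located at one of $\Theta(n^{r-1})$ count vectors. This gives the upper bound. There are two reasons why it might not be attained. First, a tie counts only if it is a tie for the highest score. Second, the count vectors are far from general position, so many choices of ties lead to the same matrix. With two types and $m\ge3$, the upper bound $n^{2m-3}$ is indeed too large. The theorem says that with three or more types, only a constant factor is lost.

The lower bound does not rely on scores that conflict with preferences. If the types are the strict rankings of $m\ge3$ alternatives, the proof finds the stated order of rigid matrices in every neighborhood of the Borda scores.

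The extreme points are easier to describe than the facets. Each one uniquely maximizes the left side of \eqref{eq:W} for an open set of matrices, and this set contains a matrix without ties. So every voting rule has the same reduced form as a lottery over deterministic scoring rules. For $r=m=2$, these are the qualified majority and anti-majority rules of \citet{LM24}.

\subsection{Closed forms}

Suppose first that $T=\{1,2\}$. Let $\pi=\pi(1)$, and identify a count vector with the number $k$ of agents of type $1$.

\begin{prop}\label{pr:two}
Suppose $r=2$. An interim allocation $Q$ is reduced form implementable if and only if
\begin{equation}\label{eq:two}
(n-j)\pi Q(S|1)-j(1-\pi)Q(S|2)\ \le\ \sum_{k=j}^n(k-j)B(k)
\end{equation}
for all $j\in\{1,\dots,n-1\}$ and all non-empty $S\subsetneq A$. These inequalities and the $2m$ constraints $Q(x|t)\ge0$ correspond one-to-one to the classes of rigid matrices.
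\end{prop}

For $A=\{a,b\}$, the sets $S=\{a\}$ and $S=\{b\}$, together with non-negativity, give the two families in Theorem 1 of \citet{LM24}. For larger $m$, one set per value of $j$ suffices to test a given $Q$, namely the set of alternatives that contribute positively to the left side of \eqref{eq:two}.

Next, let $A=\{a,b\}$ and add a third type. Below, $\times$ is the cross product, $\varphi$ is Euler's totient function, and $\binom u2=0$ for $u<2$.

\begin{prop}\label{pr:three}
Suppose $r=3$ and $m=2$. Then $W$ is rigid if and only if $w_a-w_b$ is a positive multiple of $k\times k'$ for distinct $k,k'\in\K$. Moreover,
\[
F(n,3,2)=6\sum_{i=1}^n\varphi(i)\left[\binom{n-i+2}{2}-\binom{n-2i+2}{2}\right].
\]
\end{prop}

With three agents, for instance, the third type raises the number of inequalities from $8$ to $48$.

\subsection{When are binary tests enough?}

Proposition \ref{pr:two} reduces a problem with many alternatives to problems with two. Say that $Q$ \emph{passes the binary tests} if, for every $S\subseteq A$, the pair $\big(Q(S|\cdot),Q(A\setminus S|\cdot)\big)$ is implementable in the model with two alternatives. Every implementable $Q$ passes them.

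\begin{prop}\label{pr:binary}
Suppose $n\ge3$ and the prior has full support. The binary tests characterize reduced form implementability if and only if $r=2$ or $m=2$.
\end{prop}

\section{Neutral reduced form implementation}\label{sec:neutral}

In this section, $T$ is the set of strict rankings of $A$. A prior is \emph{neutral} if $B(\sigma k)=B(k)$ for every relabeling $\sigma$ of the alternatives. A rule is \emph{neutral} if $q(\sigma x|\sigma k)=q(x|k)$ for every $\sigma$. When both are neutral, $Q(x|t)$ depends only on the position of $x$ in $t$. The reduced form is then a probability vector $R=(R_1,\dots,R_m)$, where $R_i$ is the probability that an agent gets her $i$-th ranked alternative.

\begin{defn}
A probability vector $R$ is \textbf{neutrally implementable} if it is the reduced form of a neutral voting rule. The set of such vectors is denoted by $\mathcal R$.
\end{defn}

Let $N_x(k)\in\Z^m$ list the numbers of agents who put $x$ in positions $1,\dots,m$. Giving $s_i$ points to position $i$ turns \eqref{eq:W} into
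\begin{equation}\label{eq:s}
n\,s\cdot R\ \le\ H(s):=\sum_{k\in\K}B(k)\max_{x\in A}s\cdot N_x(k).
\end{equation}

\begin{theorem}\label{th:neutral}
Suppose $m\ge3$ and the prior is neutral with full support. Then $\mathcal R$ is a polytope of dimension $m-1$. Its facets are given by \eqref{eq:s} for exactly those non-constant $s$ for which the vectors
\[
N_x(k)-N_y(k),\qquad k\in\K,\quad x,y\in\arg\max_{z\in A}s\cdot N_z(k),
\]
span a space of dimension $m-2$. For fixed $m$, the number of facets is $\Theta\big(n^{(m-1)(m-2)}\big)$.
\end{theorem}

For three alternatives, neutrality lowers the order from $n^{55}$ to $n^2$, and we can list the inequalities. Call a pair of integers $(j,\ell)$ \emph{admissible} if
\[
0\le\ell\le j\le n,\qquad \gcd(j,\ell)=1,\qquad 3j(j-\ell)\le n(2j-\ell).
\]

\begin{theorem}\label{th:polygon}
Suppose $m=3$ and the prior is neutral with full support. A probability vector $R$ is neutrally implementable if and only if \eqref{eq:s} holds for every permutation $s$ of every vector $(j,\ell,0)$ with $(j,\ell)$ admissible. None of these inequalities is redundant.
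\end{theorem}

To illustrate, take $n=2$ and the \emph{uniform prior}, under which types are independent and equally likely. The admissible pairs are $(1,1)$, $(1,0)$ and $(2,1)$. They correspond to anti-plurality, plurality and Borda scores, and give the twelve inequalities
\[
R_i\ge0,\qquad R_i\le\tfrac23,\qquad 2R_i+R_{i'}\le\tfrac{19}{12}\qquad(i\ne i').
\]

Incentives are easy to add under the uniform prior. A misreport permutes the entries of an agent's interim lottery. So a neutral rule is ordinally Bayesian incentive compatible, in the sense used by \citet{MS04}, exactly when $R_1\ge\dots\ge R_m$. Under this prior, $H$ is invariant under permutations of $s$. By the rearrangement inequality, it is then enough to impose \eqref{eq:s} for non-increasing $s$.

\section{Computational limits}\label{sec:comp}

System \eqref{eq:Q} is a linear program in $m\binom{n+r-1}{n}$ variables. It has polynomial size if either $r$ or $n$ is bounded. The next result considers what happens when both grow. It also considers the neutral model, where the input $R$ has only $m$ entries although there are $m!$ types. Inputs are rational, and hardness refers to polynomial-time Turing reductions.

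\begin{theorem}\label{th:hard}
Suppose the prior is uniform.
\begin{enumerate}
\item With two alternatives, deciding reduced form implementability, given $n$ in unary and $(Q(a|t))_{t\in T}$, is $\#\mathsf P$-hard.
\item With strict rankings and two agents, neutral implementability of $(R_1,\dots,R_m)$ can be decided in polynomial time.
\item With strict rankings and three agents, deciding neutral implementability of $(R_1,\dots,R_m)$ is $\mathsf{Mod}_3\mathsf P$-hard.
\end{enumerate}
Neither the problem in (1) nor the problem in (3) is in the polynomial hierarchy, unless the hierarchy collapses.
\end{theorem}

Here $\mathsf{Mod}_3\mathsf P$ is the class of problems that ask whether a $\#\mathsf P$ count is non-zero modulo $3$. \citet{GNR18} observe that a description by inequalities of polynomial length, recognizable in polynomial time, puts implementability in $\mathsf{coNP}$. This holds however many inequalities there are. Barring a collapse, no such description exists in (1) or (3), where length and time are measured against the inputs stated above.

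\section{Relation to the literature}\label{sec:lit}

The closest paper is \citet{LM24}. We adopt their framework, and \eqref{eq:W} extends their argument for necessity. \citet{L22} studies several public alternatives with two agents. \citet{GK23} describe reduced forms in social choice by support functions. The family \eqref{eq:W}, taken over all $W$, is a description of that kind. Our contribution is to identify and count its indispensable members. Scoring rules on abstract sets of ballots are studied by \citet{My95}.

Equation \eqref{eq:Q} says that the outcome is a garbling of the count vector, viewed as a signal about one agent's type. So the full family \eqref{eq:W} is also an instance of the criterion of \citet{Bl53}. Blackwell showed that two-action problems suffice to compare experiments with two states. The sufficiency part of Proposition \ref{pr:two} is that idea, and we include its short proof. It is known that two-action problems do not suffice for general experiments. Proposition \ref{pr:binary} shows this for the experiments that arise in voting.

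Up to scaling, our polytope is the partition polytope of the vectors $B(k)k$; see \citet{OS01}. The same object appears as the activation polytope in \citet{BLM24}. The face calculus behind Theorem \ref{th:char} is standard \citep{GS93}, and our upper bound parallels the bound of Onn and Schulman on vertices. The lower bound in Theorem \ref{th:size} concerns facets, for a prescribed and highly degenerate set of vectors, and it needs arithmetic. Lemma \ref{le:normals} is a local form of the count of linear hyperplanes spanned by lattice points in \citet{BHPT01}. Proposition \ref{pr:three} uses a familiar method for counting lines in a grid; see \citet{ABZ15} for related counts.

Proving hardness through the support function is the approach of \citet{GNR18}, and part (1) of Theorem \ref{th:hard} adapts it to identical agents. In part (3), we discard unwanted configurations by a group action of order three, a standard device in modular counting.

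\appendix
\section{Missing proofs}\label{sec:app}

\subsection{Proof of Theorem \ref{th:char}}

Necessity was shown in the text. Put $X(t,x)=n\pi(t)Q(x|t)$, so that $\sum_xX(t,x)=\sum_kB(k)k_t$. Let $k\otimes e_x$ be the matrix whose column $x$ is $k$ and whose other columns are zero. By \eqref{eq:Q}, $Q$ is implementable exactly when $X$ belongs to the Minkowski sum
\[
P_B=\sum_{k\in\K}B(k)\conv\{k\otimes e_x:x\in A\}.
\]
Nothing below uses $\sum_kB(k)=1$.

\textsc{Step 1: full support.} The summands with $k=ne_t$, $t\in T$, show that $P_B$ has dimension $D$. The face of a Minkowski sum on which a linear function is maximal is the sum of the corresponding faces. For the function $X\mapsto\sum_{t,x}w_x(t)X(t,x)$, this face is
\[
\sum_kB(k)\conv\{k\otimes e_x:x\in\Top_W(k)\}.
\]
Its direction space is spanned by the matrices $k\otimes e_x-k\otimes e_y$ with $x,y\in\Top_W(k)$. The orthogonal complement of that space is the solution space of \eqref{eq:tie}. So the face is a facet exactly when the solution space has dimension $rm-(D-1)=r+1$.

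If all columns of $W$ are equal, the face is $P_B$ itself. Otherwise, the matrices $(\lambda w_x+c)_x$ already form a space of solutions of dimension $r+1$. Hence, $W$ defines a facet exactly when it is rigid. Within its affine hull, a polytope is described by its facet inequalities, and every linear description contains each of them. A facet determines its inequality up to positive scaling and the equations of the affine hull, that is, up to equivalence. This proves the claims under full support.

\textsc{Step 2: other priors.} Suppose $X$ satisfies the rigid inequalities for $B$. Choose $B_0$ with full support and $X_0\in P_{B_0}$. The row sum equations and the inequalities are jointly linear in $(X,B)$. By Step 1, $X+\varepsilon X_0\in P_{B+\varepsilon B_0}$ for every $\varepsilon>0$. Let $q_\varepsilon$ be a rule that generates this point. Any limit point of $q_\varepsilon$ as $\varepsilon\to0$ generates $X$ under $B$.

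\textsc{Step 3: coefficients.} Normalize a fixed column of a rigid $W$ to zero. The other $D$ entries are determined up to a scalar by $D-1$ independent tie equations. Each equation has an integer coefficient vector of Euclidean length at most $\sqrt2\,n$. The signed maximal minors give a non-zero integer solution, and Hadamard's inequality bounds its entries by $(\sqrt2\,n)^{D-1}$. This solution or its negative is equivalent to $W$. \qed

\subsection{Proofs of Propositions \ref{pr:two}, \ref{pr:three} and \ref{pr:binary}}

\begin{proof}[Proof of Proposition \ref{pr:two}]
Take $w_x=(n-j,-j)$ for $x\in S$ and $w_x=0$ otherwise. Alternatives in $S$ have score $n(k-j)$, and \eqref{eq:W} becomes \eqref{eq:two}. This gives necessity.

For sufficiency, put $p_x=\pi Q(x|1)+(1-\pi)Q(x|2)$, and choose $\mu_x\in[0,n]$ with $p_x\mu_x=n\pi Q(x|1)$. Then $\sum_xp_x=1$ and $\sum_xp_x\mu_x=\sum_kkB(k)$. The left side of \eqref{eq:two} equals $\sum_{x\in S}p_x(\mu_x-j)$, and \eqref{eq:two} holds automatically for $S=\emptyset$ and $S=A$. Therefore,
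\[
\sum_xp_x(\mu_x-j)^+\le\sum_kB(k)(k-j)^+\qquad\forall\ j\in\{1,\dots,n-1\}.
\]
Given any $W$, let $\psi$ interpolate the convex function $u\mapsto\max_xw_x\cdot(u,n-u)$ linearly between consecutive integers. On $[0,n]$, $\psi$ is at least as large as that function. It is also an affine function plus a non-negative combination of the functions $(u-j)^+$. So
\[
\sum_xp_x\,w_x\cdot(\mu_x,n-\mu_x)\le\sum_xp_x\psi(\mu_x)\le\sum_kB(k)\psi(k).
\]
This is \eqref{eq:W}, and Theorem \ref{th:char} applies.

We now check that the matrix attached to $(S,j)$ is rigid. The ties at $k=j$ and $k=j+1$ force the columns in $S$ to agree. The ties at $k=j-1$ and $k=j$ force the other columns to agree. The tie at $k=j$ makes the difference between the two groups a multiple of $(n-j,-j)$.

The constraint $Q(x|t)\ge0$ comes from $w_x=-e_t$, with all other columns zero. The alternatives other than $x$ tie everywhere, and $x$ joins them when no agent has type $t$. So this matrix is rigid too. The listed matrices are pairwise inequivalent, as their column differences show. They describe the polytope for a prior with full support, so by Theorem \ref{th:char} there are no other rigid classes.
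\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:three}]
Rigidity means that the count vectors orthogonal to $w_a-w_b$ span a plane. Any two distinct count vectors are linearly independent, which gives the first claim. It follows that $F(n,3,2)$ is the number of oriented lines containing at least two points of $\K$.

The direction of such a line is a primitive vector $v\in\Z^3$ (one with coprime entries) whose entries sum to zero. Let $i$ be the sum of its positive entries. The zero-sum vectors with a given $i$ lie on a hexagon. One half-open side has the integer points $(i,-u,u-i)$ with $0\le u<i$. So $6\varphi(i)$ of the integer points on the hexagon are primitive.

For $e\in\{1,2\}$, the number of $k\in\K$ with $k+ev\in\K$ is $\binom{n-ei+2}{2}$. A line in direction $v$ with $p\ge1$ points of $\K$ contributes $(p-1)-(p-2)^+$ to the difference of these two numbers. This is $1$ if $p\ge2$ and $0$ if $p=1$. Summing over $v$ gives the formula.
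\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:binary}]
The case $m=2$ is trivial, and the case $r=2$ follows from Proposition \ref{pr:two}. Suppose $r,m\ge3$. The binary tests and non-negativity amount to finitely many inequalities \eqref{eq:W}, each with two distinct columns. By Theorem \ref{th:char}, it is enough to find a rigid matrix with three distinct columns.

Partition $T$ into non-empty sets $T_1,T_2,T_3$, and $A$ into non-empty sets $A_1,A_2,A_3$. Put $w_x=-\mathbf 1_{T_i}$ for $x\in A_i$. Let $\{i,j,l\}=\{1,2,3\}$, $t\in T_i$, $t'\in T_j$ and $t''\in T_l$. Since $n\ge3$, all alternatives in $A_i\cup A_j$ have the highest score at
\[
ne_{t''}\qquad\text{and at}\qquad e_t+e_{t'}+(n-2)e_{t''}.
\]
Let $W'$ solve \eqref{eq:tie}. For fixed $i$ and both choices of $j$, these count vectors span $\R^T$. So $W'$ has a common column $v_i$ on $A_i$. The same ties give $v_i-v_j=\lambda_{ij}(\mathbf 1_{T_j}-\mathbf 1_{T_i})$ for some scalar $\lambda_{ij}$. Adding the three cyclic differences gives $\lambda_{12}=\lambda_{23}=\lambda_{31}$. Hence, $W$ is rigid.
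\end{proof}

\subsection{Proof of Theorem \ref{th:size}}

The formula for $r=2$ follows from Proposition \ref{pr:two}. For the upper bound, there are at most $\binom m2|\K|=O(n^{r-1})$ possible tie equations. By Step 3 in the proof of Theorem \ref{th:char}, a rigid class is determined up to sign by $D-1$ of them. Hence, $F(n,r,m)=O(n^{(r-1)(D-1)})$.

The lower bound takes three lemmas. Throughout, $|\cdot|$ is the Euclidean norm, and implied constants do not depend on $n$. For a primitive $a\in\Z^d$, let $\Lambda_a=\{v\in\Z^d:a\cdot v=0\}$. We use three classical facts for $d\ge2$.
\begin{itemize}
\item Primitive vectors have asymptotic density $1/\zeta(d)>0$ in the dilates of any ball.
\item The lattice $\Lambda_a$ has rank $d-1$ and determinant $|a|$.
\item The product of the successive minima of a lattice is at most its determinant times a constant that depends only on the rank (Minkowski's second theorem).
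\end{itemize}

\begin{lemma}\label{le:normals}
Let $d\ge2$, $\alpha\in\R^d$ and $0<\eta<|\alpha|/2$. There are $\varepsilon,c>0$ such that the following holds for all large $n$, with $\rho=\varepsilon n^{d-1}$. At least $cn^{d(d-1)}$ primitive vectors $a\in\Z^d$ satisfy:
\begin{enumerate}
\item[(i)] $|a/\rho-\alpha|<\eta$;
\item[(ii)] $\Lambda_a$ has no non-zero vector shorter than $cn$;
\item[(iii)] $\Lambda_a$ contains $d-1$ linearly independent vectors of length at most $\eta n$.
\end{enumerate}
No two of these vectors are proportional.
\end{lemma}

\begin{proof}
In this proof, implied constants depend only on $d,\alpha,\eta$. For large $\rho$, there are $\Theta(\rho^d)$ primitive vectors satisfying (i). They have length at most $2|\alpha|\rho$. No two are opposite, so no two are proportional.

Let $v$ be primitive with $|v|\le\rho$, and choose $i$ with $v_i\ne0$. The lattice $\Lambda_v$ contains the $d-1$ independent vectors $v_ie_j-v_je_i$, $j\ne i$, each of length at most $\rho$. So its Voronoi cells have diameter $O(\rho)$ and volume $|v|$. Comparing volumes, $\Lambda_v$ has $O(\rho^{d-1}/|v|)$ points of length at most $2|\alpha|\rho$.

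For $0<\gamma\le1$, call $a$ \emph{bad} if it satisfies (i) and is orthogonal to a primitive $v$ with $|v|\le\gamma\rho^{1/(d-1)}$. The sum of $1/|v|$ over integer vectors with $0<|v|\le Y$ is $O(Y^{d-1})$. So there are $O(\gamma^{d-1}\rho^d)$ bad vectors. Fix $\gamma$ so small that at least half of the primitive vectors satisfying (i) are not bad.

For each remaining $a$, all successive minima of $\Lambda_a$ exceed $\gamma\rho^{1/(d-1)}=\gamma\varepsilon^{1/(d-1)}n$. Their product is $O(\rho)$, so the largest is $O(\gamma^{2-d}\varepsilon^{1/(d-1)}n)$. Choose $\varepsilon$ small enough for (iii). Then choose $c$ small enough for (ii) and for the count.
\end{proof}

A \emph{grid point} is a point of $\frac1n\Z^d$. Let $\Delta=\{z\in\R^d_{\ge0}:\sum_iz_i\le1\}$. The distance between two affine functions on $\R^d$ is the distance between their coefficient vectors.

\begin{lemma}\label{le:planes}
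Let $d\ge2$, let $g$ be a non-constant affine function on $\R^d$ with $g(z^0)=0$, and let $\delta>0$. For all large $n$, there is a set $\mathcal G$ of affine functions within $\delta$ of $g$ such that:
\begin{enumerate}
\item[(a)] $\mathcal G$ has $\Theta(n^{d^2})$ members, no two proportional, with $O(n^{d(d-1)})$ distinct gradients;
\item[(b)] each member vanishes at $d$ affinely independent grid points within $\delta$ of $z^0$;
\item[(c)] each member takes any given value at $O(1)$ grid points of $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:normals} to the gradient $\alpha$ of $g$ and a small $\eta$. For each resulting $a$, and each integer $b$ with $|b-na\cdot z^0|<\eta\rho n$, include in $\mathcal G$ the function
\[
h(z)=\frac{a\cdot z-b/n}{\rho}.
\]
Its gradient is within $\eta$ of $\alpha$, and $|h(z^0)|<\eta$. So $h$ is within $\delta$ of $g$ when $\eta$ is small. There are $\Theta(n^{d(d-1)})$ choices of $a$, and $\Theta(n^d)$ choices of $b$ for each. Proportional members must have the same $a$, and then the same $b$. This proves (a).

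The zero set of $h$ passes within $2\eta/|\alpha|$ of $z^0$. Since $a$ is primitive, the grid points in it form a translate of $\frac1n\Lambda_a$. By (iii), every point of the zero set is within $(d-1)\eta$ of such a grid point. Adding each of the vectors in (iii), divided by $n$, to that grid point gives $d-1$ more. This proves (b) for small $\eta$. Finally, by (ii), distinct grid points with the same value of $h$ are at least $c$ apart. Since $\Delta$ is bounded, (c) follows.
\end{proof}

Now let $r\ge3$, $d=r-1$ and $T=\{1,\dots,r\}$. Identify $k\in\K$ with the grid point $(k_1,\dots,k_d)/n$ of $\Delta$. Identify a column $w_x$ with the affine function
\[
f_x(z)=w_x\cdot\Big(z_1,\dots,z_d,1-\sum_iz_i\Big).
\]
Two alternatives are \emph{adjacent} under a score matrix if their functions differ and, at some interior point of $\Delta$, exactly these two have the highest value. A score matrix is \emph{braced} if the alternatives can be numbered so that each $j\ge2$ is adjacent to $1$, and each $j\ge3$ is also adjacent to $j-1$.

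\begin{lemma}\label{le:braced}
Suppose $r\ge3$. Every neighborhood of a braced matrix contains $\Omega(n^{d(D-1)})$ pairwise inequivalent rigid matrices.
\end{lemma}

\begin{proof}
Let $(g_1,\dots,g_m)$ be braced. Subtracting $g_1$ from all columns, assume $g_1=0$. Let $z^j$ be a point that shows the adjacency of $j$ and $1$. For $j\ge3$, let $y^j$ be a point that shows the adjacency of $j$ and $j-1$. For $j\ge2$, the function $g_j$ is non-zero and vanishes at $z^j$, so it is non-constant. For $j\ge3$, we have $g_j(y^j)=g_{j-1}(y^j)>0$.

\textsc{Step 1: construction.} Fix a small $\delta>0$. Let $\mathcal G_j$ be the set that Lemma \ref{le:planes} gives for $g_j$, $z^j$ and $\delta$. Let $U_j$ be the set of grid points within $\delta$ of $y^j$, so that $U_j$ has $\Theta(n^d)$ elements. Choose $h_j\in\mathcal G_j$ for $j\ge2$ and $u_j\in U_j$ for $j\ge3$, and put
\begin{equation}\label{eq:rec}
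f_1=0,\qquad f_2=h_2,\qquad f_j=\frac{f_{j-1}(u_j)}{h_j(u_j)}\,h_j\quad(j\ge3).
\end{equation}
These formulas are continuous near $h_j=g_j$, $u_j=y^j$, where they return $f=g$. So we can fix $\delta$, independently of $n$, so that the following hold for all choices.
\begin{itemize}
\item The matrix $f$ lies in the given neighborhood, and the $\delta$-balls around all $z^j$ and $y^j$ lie in $\Delta$.
\item Within $\delta$ of $z^j$, only $1$ and $j$ can have the highest score under $f$.
\item Within $\delta$ of $y^j$, only $j-1$ and $j$ can have the highest score under $f$, and both $h_j$ and $f_{j-1}$ are positive.
\end{itemize}

\textsc{Step 2: every such $f$ is rigid.} Alternatives $1$ and $j$ tie for the highest score at the $d$ grid points that Lemma \ref{le:planes}(b) gives for $h_j$. Alternatives $j-1$ and $j$ do so at $u_j$. Let $f'$ solve the tie equations, normalized so that $f'_1=0$. Then $f'_j$ vanishes on the zero set of $h_j$, so $f'_j=\lambda_jf_j$ for some $\lambda_j$. Since $f_j(u_j)=f_{j-1}(u_j)>0$, the tie at $u_j$ gives $\lambda_j=\lambda_{j-1}$. Hence, $f'$ is a multiple of $f$.

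\textsc{Step 3: few choices give the same matrix.} Fix $j\ge3$ and $f_2,\dots,f_{j-1}$, and write $\phi=f_{j-1}$. There are $\Theta(n^{d^2+d})$ pairs $(h,u)\in\mathcal G_j\times U_j$. By Lemma \ref{le:planes}(a), two pairs $(h,u)$ and $(h',u')$ give the same $f_j$ only if $h=h'$ and
\begin{equation}\label{eq:coll}
\phi(u)h(u')=\phi(u')h(u).
\end{equation}
We count the triples $(h,u,u')$ that satisfy \eqref{eq:coll}.

If $\phi(u)=\phi(u')$, then $h(u)=h(u')$ because $\phi$ is positive on $U_j$. By Lemma \ref{le:planes}(c), there are $O(n^{d^2+d})$ such triples.

If $\phi(u)\ne\phi(u')$, then \eqref{eq:coll} determines the constant term of $h$ from $u$, $u'$ and the gradient of $h$. So there are $O(n^{2d}\cdot n^{d(d-1)})=O(n^{d^2+d})$ such triples.

Thus, the squared sizes of the fibers of the map $(h,u)\mapsto f_j$ sum to $O(n^{d^2+d})$. By the Cauchy--Schwarz inequality, the map takes $\Omega(n^{d^2+d})$ values. The implied constant does not depend on $f_2,\dots,f_{j-1}$.

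Multiplying over $j$, the number of distinct matrices given by \eqref{eq:rec} is
\[
\Omega\big(n^{d^2+(m-2)(d^2+d)}\big)=\Omega\big(n^{d(D-1)}\big).
\]
They are pairwise inequivalent, because $f_1=0$ and no two members of $\mathcal G_2$ are proportional.
\end{proof}

It remains to exhibit a braced matrix. For a large constant $L$, put $\xi=L(z_1-1/r)$ and $\omega=L(z_2-1/r)$, and let
\[
g_1=\omega,\qquad g_j=2j\xi-j^2=\xi^2-(\xi-j)^2\quad(2\le j\le m).
\]
At $(\xi,\omega)=(j,j^2)$, exactly $1$ and $j$ have the highest value. For $j\ge3$, exactly $j-1$ and $j$ have it at $(\xi,\omega)=(j-\frac12,0)$. Set any remaining coordinates of $z$ equal to $1/r$. For large $L$, all these points are interior to $\Delta$. This proves Theorem \ref{th:size}. \qed

\medskip
For strict rankings of $m\ge3$ alternatives, the Borda matrix is also braced. Given $x$ and $y$, average the uniform distribution on all rankings with the uniform distribution on rankings that put $x$ and $y$ in the first two positions. At this interior point, exactly $x$ and $y$ have the highest Borda score. This justifies the remark after Theorem \ref{th:size}.

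\subsection{Proof of Theorem \ref{th:neutral}}

For a neutral rule, $nR=\sum_kB(k)\sum_xq(x|k)N_x(k)$. Averaging an arbitrary rule over all relabelings makes it neutral. Since the prior is neutral, this leaves the right side unchanged. Hence,
\begin{equation}\label{eq:Rsum}
n\mathcal R=\sum_{k\in\K}B(k)\conv\{N_x(k):x\in A\}.
\end{equation}
A unanimous profile contributes a simplex of dimension $m-1$. The facet criterion now follows as in Step 1 of the proof of Theorem \ref{th:char}. There are $O(n^{m-1})$ possible vectors $N_x(k)-N_y(k)$, and $m-2$ of them determine a facet normal up to sign. This gives the upper bound.

For the lower bound, we use K\"onig's theorem: a non-negative integer square matrix whose rows and columns all sum to $n$ is a sum of $n$ permutation matrices. So the rows of any such $m\times m$ matrix are the vectors $N_x(k)$ for some $k$.

Let $s^0=(m-1,\dots,1,0)$. Let $M$ be the average of two doubly stochastic matrices. The first has all entries $1/m$. The second is block diagonal, with constant blocks of sizes $2$ and $m-2$. Then $M$ is positive and rational. Its first two rows are equal, and have a higher $s^0$-score than all other rows. Let $L$ be a common denominator of its entries, let $\ell$ be the remainder of $n$ modulo $L$, and put $N^0=(n-\ell)M+\ell I$.

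Apply Lemma \ref{le:normals} with $d=m-1$, $\alpha=(m-1,\dots,1)$ and a small $\eta$. For a resulting $a$, put $s=(a/\rho,0)$. Take any of the $m-2$ vectors in (iii), and append one entry to obtain $v\in\Z^m$ with zero sum. Then $s\cdot v=0$. Add $v-(N^0_1-N^0_2)$ to the first row of $N^0$, and subtract it from the third row.

The resulting integer matrix $N$ has row and column sums $n$, and $N_1-N_2=v$. The entries of $N/n$ differ from those of $M$ by $O(\eta+1/n)$, with a constant that depends only on $m$. So, for small $\eta$ and large $n$, $N$ is non-negative and its first two rows tie for the highest $s$-score. The $m-2$ vectors $v$ are independent, so $s$ defines a facet. The vectors $s$ have last entry zero and are pairwise non-proportional. They therefore define $\Omega(n^{(m-1)(m-2)})$ distinct facets. \qed

\subsection{Proof of Theorem \ref{th:polygon}}

By Theorem \ref{th:neutral} and K\"onig's theorem, a non-constant $s$ defines an edge exactly when the following holds. Some non-negative integer $3\times3$ matrix with row and column sums $n$ has two unequal rows $N_x,N_y$ that tie for the highest score. This condition is invariant under permutations of $s$. It also makes $s$ orthogonal to a non-zero integer vector with zero sum. So, after permuting, shifting and scaling, we may take $s=(j,\ell,0)$ with coprime integers $0\le\ell\le j$.

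The three scores sum to $n(j+\ell)$. Hence, two tied rows have the highest score exactly when their common score is at least $n(j+\ell)/3$.

\textsc{Every edge is admissible.} After exchanging $x$ and $y$ if necessary, $N_x-N_y$ is a positive integer multiple of $(\ell,-j,j-\ell)$. The second coordinate gives $j\le n$. The third shows that at least $j-\ell$ agents rank $x$ last, so the score of $x$ is at most $j(n-j+\ell)$. Therefore, $3j(n-j+\ell)\ge n(j+\ell)$, which is $3j(j-\ell)\le n(2j-\ell)$.

\textsc{Every admissible pair gives an edge.} If $j=\ell=1$, use a unanimous profile. Otherwise $\ell<j$. Put $c=\min\{n-j,\lfloor(n-\ell)/2\rfloor\}$ and $e=n-j-c$, and take the rows
\[
(c+\ell,\ e,\ j-\ell),\qquad(c,\ e+j,\ 0),\qquad(n-2c-\ell,\ n-2e-j,\ n-j+\ell).
\]
All rows and columns sum to $n$. Since $\ell<j$, we have $c\ge(n-j)/2$. So $2e\le n-j$, and all entries are non-negative. The first two rows are unequal, and both have score $(j-\ell)c+\ell n$. It remains to show that
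\begin{equation}\label{eq:top}
3(j-\ell)c\ge n(j-2\ell).
\end{equation}
If $c=n-j$, this is the last condition of admissibility. Otherwise, $n\ge2j-\ell+1$ and $c\ge(n-\ell-1)/2$. Then \eqref{eq:top} follows from $n(j+\ell)\ge3(j-\ell)(\ell+1)$, which holds because
\[
(2j-\ell+1)(j+\ell)-3(j-\ell)(\ell+1)=2j(j-\ell-1)+2\ell^2+4\ell\ge0.
\]
Distinct vectors $s$ in the theorem are not related by a shift and a positive scaling, so they give distinct edges. \qed

\subsection{Proof of Theorem \ref{th:hard}}

We use the following published results.
\begin{itemize}
\item Suppose a convex body is given by a membership oracle, a ball inside it, and a ball containing it. Then the maximum of a rational linear function over it can be approximated within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the length of the data \citep[Section 4.3]{GLS88}.
\item For rational polytopes whose vertices have polynomial length, polynomial-time linear optimization gives a polynomial-time membership test \citep[Section 6.4]{GLS88}.
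\item Counting the solutions of a subset sum instance is $\#\mathsf P$-hard. Counting the perfect matchings of a graph modulo $3$ is $\mathsf{Mod}_3\mathsf P$-hard, by the reduction of \citet{V79}.
\item The polynomial hierarchy is contained in $\mathsf{BP}\cdot\mathsf{Mod}_3\mathsf P$ \citep{TO92}. So it collapses if it contains a $\mathsf{Mod}_3\mathsf P$-hard problem, and in particular if it contains a $\#\mathsf P$-hard one.
\end{itemize}
The last item gives the final sentence of the theorem.

In parts (1) and (3), consider the rules that choose uniformly at random unless all agents have the same type. In (1), their reduced forms fill a cube of side $r^{1-n}$. In (3), they fill a copy of the probability simplex scaled by $(m!)^{-2}$. Each set contains, within the affine hull of the polytope, a known ball with polynomial encoding length. For integer scores, the expected highest score is a multiple of $r^{-n}$ in (1) and of $(m!)^{-3}$ in (3). So an oracle for implementability lets us compute it exactly in polynomial time, by approximating and rounding.

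\medskip
\textsc{Part (1).} Let positive integers $a_1,\dots,a_n$ and a target $\tau$ form a subset sum instance with $Z$ solutions. Choose an integer $M>\tau+n\sum_ja_j$. Let $T=\{1,\dots,n\}\times\{0,1\}$, and put
\[
v(j,e)=M(n+1)^j+ea_j,\qquad V=M\sum_{j=1}^n(n+1)^j+\tau,\qquad w(t)=nv(t)-V.
\]
Let $t_1,\dots,t_n$ be the agents' types and $Y=\sum_iw(t_i)$. Then $Y$ is a multiple of $n$. By uniqueness of expansions in base $n+1$, we have $Y=0$ exactly when each $j$ occurs once and the indices with $e=1$ solve the instance. So $\Pr(Y=0)=n!\,Z/(2n)^n$.

Give alternative $b$ score zero. Giving alternative $a$ the scores $w+1$, $w$ and $w-1$ in turn, we can compute
\[
\mathbb E(Y+n)^+-2\,\mathbb EY^++\mathbb E(Y-n)^+=n\Pr(Y=0).
\]
This yields $Z$.

\medskip
\textsc{Part (2).} Since $H$ is invariant under permutations of $s$, we may compute it with $s_1\ge\dots\ge s_m$. For a threshold $\tau$, the sets $\{j:s_i+s_j\le\tau\}$ increase with $i$. Let $c_i$ be their sizes. The two rankings match positions by a uniform permutation, so the highest score is at most $\tau$ with probability $\frac1{m!}\prod_i(c_i-i+1)^+$. At most $m^2$ thresholds matter. Hence, $H$ is computable in polynomial time.

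By \eqref{eq:Rsum}, the vertices of $\mathcal R$ have coordinates in $\{0,1/L,\dots,1\}$, where $L=2(m!)^2$. For an integer vector $s$, put $C=L+1$ and $s'=C^ms+(C^{m-1},\dots,C,1)$. A vertex $R$ that maximizes $s'\cdot R$ also maximizes $s\cdot R$. The numbers $LR_i$ are the base-$C$ digits of $LH(s')/2$ modulo $C^m$. So we can optimize over $\mathcal R$, and hence test membership, in polynomial time.

\medskip
\textsc{Part (3).} Take a simple graph with vertices $1,\dots,2p$ and edge set $E$. We may assume $\mu:=|E|-p\ge1$, since otherwise its perfect matchings are easy to count.

\textsc{Step 1: the scores.} We list the scores of the positions. The \emph{ordinary} scores are
\begin{align*}
&\alpha_u=7^u\quad\text{and}\quad\alpha'_u=1-7^u&&\text{for each vertex }u,\\
&\beta_{uv}=-7^u-7^v\quad\text{and}\quad\beta'_{uv}=7^u+7^v-2&&\text{for each edge }uv,
\end{align*}
together with $\mu$ copies of the number $2$. They sum to $2p-2|E|+2\mu=0$. The three \emph{special} scores are $L+\theta$, $7L$ and $-8L$, where $L=10\cdot7^{2p+1}$ and $\theta\in\{-1,0,1\}$. This defines a vector $s^\theta$ with $m=3(p+|E|+1)$ entries. Only the value $2$ can be repeated.

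Consider a sum of three ordinary scores, with repetition allowed, as a combination of $1,7,\dots,7^{2p}$. Each coefficient has absolute value at most $6$. So the sum is zero only if every coefficient is zero. Record for each score its coefficient of $1$ and the sum of its other coefficients. For $\alpha,\alpha',\beta,\beta'$ and $2$, these pairs are
\[
(0,1),\qquad(1,-1),\qquad(0,-2),\qquad(-2,2),\qquad(2,0).
\]
It follows that the ordinary triples with sum zero are exactly
\begin{equation}\label{eq:triples}
\{\alpha_u,\alpha_v,\beta_{uv}\},\qquad\{\alpha'_u,\alpha'_v,\beta'_{uv}\},\qquad\{\beta_{uv},\beta'_{uv},2\}\qquad(uv\in E).
\end{equation}
In a partition of the multiset of ordinary scores into such triples, those of the first kind form a perfect matching. Each edge outside the matching must use its triple of the third kind. Each edge inside it must then use its triple of the second kind. Conversely, every perfect matching gives a partition in this way. So these partitions correspond one-to-one to perfect matchings.

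\textsc{Step 2: a second difference.} We claim that
\begin{equation}\label{eq:second}
H(s^1)-2H(s^0)+H(s^{-1})=\Pr(\text{every alternative has total score $0$ under }s^0).
\end{equation}
Fix a profile. Suppose an alternative receives the three special scores $c_1,c_2,c_3$ times, so that $c_1+c_2+c_3\le3$. Call $(c_1-c_3)+7(c_2-c_3)$ its \emph{level}. Its total score differs from $L$ times its level by less than $L/2$. The level determines $c_1-c_3$ and $c_2-c_3$. So it determines $(c_1,c_2,c_3)$, except that level zero allows both $(0,0,0)$ and $(1,1,1)$. The levels of all alternatives sum to zero.

If some level is non-zero, the highest level is positive, and all alternatives at that level have the same $c_1$. The highest score is then affine in $\theta$, and its second difference is zero. The event in \eqref{eq:second} fails at such a profile.

If all levels are zero, three alternatives have score $\theta$, and the others share all the ordinary scores. The totals of the others are integers that sum to zero, so their maximum $Y$ is a non-negative integer. The highest score is $\max(\theta,Y)$. Its second difference is $1$ if $Y=0$, and $0$ otherwise. Since $Y=0$ exactly when all these totals vanish, \eqref{eq:second} follows.

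\textsc{Step 3: counting modulo three.} The zero-sum triples of $s^0$ are those in \eqref{eq:triples} and $\{L,7L,-8L\}$. Each has three distinct values, at least one of which occurs only once in $s^0$.

Call a set of $m$ ordered zero-sum triples a \emph{pattern} if each value occurs in each coordinate as often as it occurs in $s^0$. At a profile where every total score is zero, record for each alternative the scores it gets from agents $1$, $2$ and $3$. These $m$ ordered triples are distinct, so they form a pattern. Each pattern arises from exactly $m!\,(\mu!)^3$ of the $(m!)^3$ profiles. By \eqref{eq:second}, we can therefore compute the number $Z$ of patterns.

Rotating the three coordinates defines an action of the group of order three on patterns. So $Z$ is congruent modulo $3$ to the number of fixed patterns. A fixed pattern is a union of sets of the form
\[
\{(x,y,z),(y,z,x),(z,x,y)\}.
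\]
Such a set uses each of its three values once in every coordinate. Hence, a fixed pattern is a partition of the multiset $s^0$ into $m/3$ zero-sum triples, together with one of the two cyclic orders of each triple. By Step 1,
\[
Z\equiv2^{m/3}\cdot(\text{number of perfect matchings})\pmod 3.
\]
Since $2$ is invertible modulo $3$, we obtain the number of perfect matchings modulo $3$. \qed

\end{document}
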